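\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\filt}{\mathscr{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sft}{\mathsf{t}}
\newcommand{\sfm}{\mathsf{m}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\sfg}{\mathsf{g}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title[The lifetime of chaos in a dc/dc converter]{Synchronization by common white noise and the lifetime of chaos in a dc/dc converter}
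\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study identical copies of a first-order {\sc dc}/{\sc dc} buck converter whose input voltage carries the same white noise of size $\eps$. The reference current is assumed to lie below the equilibrium current of the {\sc on} state. For all such parameters and every $\eps>0$, two copies synchronize almost surely, and their distance at clock instants decays doubly exponentially. This includes parameters for which the noiseless converter is chaotic. Under an expansion and mixing assumption on the stroboscopic map, which holds on an explicit open set of parameters, we determine how long the chaos lasts. As $\eps\searrow0$, the stationary law of one copy converges in total variation to the deterministic invariant density, while finitely many copies with distinct nonnegative initial currents merge on the time scale $\eps^{-2}$ according to Kingman's coalescent. We give a formula for the merging rate in terms of the extinction probability of a continuous-state branching process.
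\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}
Power converters regulate a current by switching between different circuit topologies, and they are among the standard examples of piecewise-smooth dynamics. Even the first-order buck converter, which alternates between two linear equations, has border-collision bifurcations and chaotic attractors \cite{BKYY,HDJ}; see \cite{SG} for chaos in a converter of higher order. Real power supplies fluctuate, so one would like to know which of these features survive the addition of noise.

Pahlajani \cite{P} modelled such fluctuations by adding white noise of size $\eps$ to the input voltage of the first-order converter. For parameters with a stable periodic orbit, he proved that the noisy system follows this orbit over times of order $\eps^{-\nu}$, $\nu<2/3$. Khan and Pahlajani \cite{KP1,KP2} have since obtained fluctuation results for related impulsive systems on finite time intervals. These works show that small noise has a small effect on a given trajectory. They do not address infinite time horizons or the fate of a chaotic attractor.

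Chaos has two aspects: the statistics of one orbit, and the separation of nearby orbits. In the present paper we show that, in the model of \cite{P}, small noise preserves the first and eventually destroys the second. Theorem \ref{T:sync} states that two converters fed by the same noisy source synchronize almost surely, for every $\eps>0$ and whatever the noiseless dynamics. The number of digits on which their currents agree eventually doubles, asymptotically, at each switching. Theorem \ref{T:main} concerns a mixing chaotic attractor satisfying an expansion condition. As $\eps\searrow0$, the stationary law of one converter tends to the deterministic one, and several converters remain asymptotically independent until two of them merge. The merging time of a pair, multiplied by $\eps^2$, has an exponential limit law whose rate we compute. Jointly, the merging times are those of Kingman's coalescent \cite{Ki}.

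Synchronization by common noise is well studied for smooth stochastic flows \cite{FGS,KLS} and for stable oscillators in a switching environment \cite{BM}. For smooth chaotic systems it has been observed when the noise is strong enough to make the Lyapunov exponent negative \cite{TMHP}, and also as an effect of rounding errors \cite{LCO,RW}. Here the noise is arbitrarily weak and the arithmetic is exact. The cause is the interaction of a rough path with a threshold. The closest precedents we know for this are in neuroscience: the reliability of spike times under a common input \cite{BG}, and the singular firing statistics produced by rough inputs \cite{TM}. We are not aware of an earlier result on the lifetime of chaos in a system of this kind.

We use several established ideas. Variation estimates for transfer operators go back to Lasota and Yorke \cite{LY}, and their use for stochastic stability to Keller \cite{Ke}; see also \cite{BY}. Exponential laws for close approaches and other rare events of expanding maps appear in \cite{CC,KL}. Kingman's coalescent arises from fast mixing and rare meetings in \cite{Cox}. Compositions of subordinators are continuous-state branching processes \cite{Ji,BLG}. The results on expanding maps do not apply directly, because the random maps of the converter are discontinuous and the joint transition law of two copies is degenerate whenever both ignore a clock pulse. We deal with this by adding independent perturbations to the switching times. They are large enough to smooth the random maps, yet small enough to be nearly undetectable in total variation.

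Section \ref{S:Problem} describes the model and the chaotic regime. In Section \ref{S:Main} we state the two theorems and derive them from a sequence of lemmas and propositions. The lemmas are proved in Section \ref{S:Proofs}.

\section{Problem Description}\label{S:Problem}
We use the model of \cite{P}, writing $a$, $b$, $r$ for its parameters $\alpha_{\sf on}$, $\alpha_{\sf off}$, $x_{\sf ref}$. Our standing hypothesis is
\[
a,b,r>0,\qquad v\triangleq\beta-ar>0.
\]

\subsection{Deterministic switching system}
The current obeys $\dot x=\beta-ax$ in the {\sc on} state and $\dot x=-bx$ in the {\sc off} state. The circuit turns {\sc off} when $x$ reaches $r$, and turns {\sc on} at the next integer time. It is therefore {\sc on} at every integer time, and its state at such a time is a number $x\le r$. The time then needed to reach $r$ is
\[
\sft(x)\triangleq\frac1a\log\frac{\beta-ax}{v}.
\]
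Define the border point $c<r$ by $\sft(c)=1$. The stroboscopic map, which advances the state by one clock period, is the continuous map
\[
f(x)=\begin{cases}f_0(x)\triangleq\beta/a+(x-\beta/a)e^{-a},&x<c,\\ f_1(x)\triangleq re^{-b(1-\sft(x))},&x\ge c.\end{cases}
\]
We use the same formulas for all $x<\beta/a$. Note that $f(c)=r$, $f_0'=e^{-a}$ and $f_1'(x)=-bf_1(x)/(\beta-ax)$. The interval $K\triangleq[re^{-b},r]$ is mapped into itself, and each compact subset of $(-\infty,\beta/a)$ is mapped into $K$ by some iterate of $f$.

\subsection{Random perturbations and explicit formulas}
In the noisy converter, the {\sc on} equation becomes $dX=(\beta-aX)\,dt+\eps\,dW$, where $W$ is a standard Brownian motion with filtration $(\filt_t)$. Everything else is unchanged. Put
\[
I_t\triangleq\int_0^te^{as}\,dW_s,\qquad M_t\triangleq\frac va(e^{at}-1)+\eps I_t .
\]
The solution of the {\sc on} equation from $x\le r$, and its passage time to $r$, are
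\[
U^x_t=r+e^{-at}(x-r+M_t),\qquad \tau(x)=\inf\{t\ge0:M_t\ge r-x\}.
\]
We say that the converter \emph{switches} in this period if $\tau(x)\le1$. Otherwise it ignores the next clock pulse, and we say that it \emph{skips}. Its state at time $1$ is
\[
F(x)=\begin{cases}U^x_1,&\tau(x)>1,\\ re^{-b(1-\tau(x))},&\tau(x)\le1.\end{cases}
\]
Direct substitution gives
\begin{equation}\label{E:identity}
F(x)=f(x+\xi(x)),\qquad \xi(x)\triangleq\eps I_{\tau(x)\wedge1}.
\end{equation}
Moreover, $x+\xi(x)<c$ if the converter skips, and $\sft(x+\xi(x))=\tau(x)$ if it switches.

Let $F_1,F_2,\dots$ be the maps built from independent Brownian motions $W^{(1)},W^{(2)},\dots$. The state at clock instants is the Markov chain $X_n=F_n(X_{n-1})$ on $(-\infty,r]$, and we call this step \emph{period $n$}. Several \emph{copies} of the converter use the same maps $F_n$ and differ only in their initial states. A period \emph{splits} two copies if exactly one of them skips.

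\subsection{The chaotic regime}
Let $\cL$ be the transfer operator of $f$, which sends the density of $x$ to the density of $f(x)$. Let $\|\cdot\|$ denote the total variation norm of a measure, or the $L^1$ norm of a function. Set
\[
w_*(x)\triangleq\frac1{|f'(x)|}\quad(x\ne c),\qquad w_*(c)\triangleq\max_{j=0,1}\frac2{|f_j'(c)|}.
\]

\begin{assumption}\label{A:chaos}
The point $c$ lies in the interior of $K$, and:
\begin{enumerate}
\item[(i)] (Expansion) $\sup_{x\in K}\prod_{n<N}w_*(f^n(x))<1$ for some $N\ge1$.
\item[(ii)] (Mixing) There is a density $h$ such that $\|\cL^np-h\|\to0$ for every probability density $p$ on $K$.
\end{enumerate}
\end{assumption}

Condition (i) implies that an iterate of $f|_K$ is uniformly expanding. In particular $h$ is bounded \cite{LY}. Conversely, if an iterate is uniformly expanding and $c$ is not periodic, then (i) holds, since each orbit meets $c$ at most once. The next result gives an open set of admissible parameters. It includes, for instance, $a=0.1$, $b=0.2$, $r=1$ and $0.1<\beta<0.16$.

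\begin{proposition}\label{P:region}
Assumption \ref{A:chaos} holds whenever $ar<\beta<(a+b/2)re^{-b}$.
\end{proposition}

\begin{proof}
In the coordinate $t=\sft(x)$ we have $K=[0,t_*]$. The map is $t\mapsto t-1$ for $t\ge1$, and it sends $[0,1]$ onto $[0,t_*]$ with slope of modulus at least
\[
\lambda_0\triangleq\frac{bre^{-b}}{\beta-are^{-b}}>2.
\]
Hence $t_*>2$, and $c$ is interior to $K$. The change of coordinate alters the products in (i) by a bounded factor. In the new coordinate, the weight is $1$ for $t>1$, at most $1/\lambda_0$ for $t<1$, and $2$ at $t=1$. A visit to $1$ is followed by a visit to $0$, and the times between visits to $[0,1)$ are bounded. This proves (i).

If an interval contains at most one integer, then at least half of it lies in some $[n,n+1]$. Its $(n+1)$-st image is therefore longer by a factor of at least $\lambda_0/2$. An interval containing two integers is eventually mapped onto $K$. So every nondegenerate interval is eventually mapped onto $K$.

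We now use the spectral decomposition for piecewise $C^2$ maps with an expanding iterate \cite{LY,HK}. It provides an integer $d$ and finitely many $\cL^d$-invariant densities of bounded variation, with disjoint supports, such that $\cL^{dn}p$ converges in $L^1$ to a convex combination of them for every density $p$. Each support contains an interval and is $f^d$-invariant up to a null set, so it is all of $K$. There is thus only one such density, which proves (ii).
\end{proof}

Under Assumption \ref{A:chaos}, two noiseless copies are split infinitely often unless their states coincide exactly at some time. We ask:
\begin{itemize}
\item Does this sensitivity to the initial state survive the noise?
\item If it does not, for how long does a weakly perturbed converter still look chaotic?
\end{itemize}

\section{Main Results}\label{S:Main}
For two copies $X_n,Y_n$, let $D_n\triangleq|X_n-Y_n|$ and $u_n\triangleq D_n/\eps^2$. Our first theorem does not use Assumption \ref{A:chaos}.

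\begin{theorem}[Synchronization]\label{T:sync}
Let $\eps>0$. The chain $X_n$ has a unique stationary law $\pi_\eps$, and $\omega_\eps\triangleq\int\BP(\tau(x)\le1)\,\pi_\eps(dx)$ is positive. Let $X_0\ne Y_0$ be points of $(-\infty,r]$, and let $\sfN_n$ be the number of the first $n$ periods in which $X$ switches. Almost surely, only finitely many periods split the two copies, $\sfN_n/n\to\omega_\eps$, and $2^{-\sfN_n}\log(1/D_n)$ converges to a finite positive limit. In particular,
\[
\lim_{n\to\infty}\frac1n\log\log\frac1{D_n}=\omega_\eps\log2\qquad\text{a.s.}
\]
\end{theorem}

Now let Assumption \ref{A:chaos} hold. For $x\in K$ and $\lambda>0$, define
\[
\Psi_x(\lambda)\triangleq\begin{cases}e^{-a}\lambda,&x<c,\\[2pt] \dfrac{v}{\beta-ax}\Big(\sqrt{v^2+2bf(x)\lambda}-v\Big),&x\ge c.\end{cases}
\]
By Lemma \ref{L:weight} below, the equation
\begin{equation}\label{E:q}
q(x)=\Psi_x\big(q(f(x))\big),\qquad x\in K,
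\end{equation}
has exactly one solution bounded away from $0$ and $\infty$. Set
\begin{equation}\label{E:kappa}
\kappa\triangleq4\int_K\frac{h_0(z)h_1(z)}{q(z)}\,dz,\qquad h_0\triangleq\cL(h1_{\{x<c\}}),\quad h_1\triangleq\cL(h1_{\{x\ge c\}}).
\end{equation}
For copies $X^1,\dots,X^k$, let $T_{ij}$ be the last period that splits $X^i$ and $X^j$, or $0$ if there is none. Let
\[
S_{ij}\triangleq\min\{n\ge0:|X^i_n-X^j_n|\le\eps^3\},\qquad S\triangleq\min_{i<j}S_{ij}.
\]
Kingman's $k$-coalescent starts from the partition of $\{1,\dots,k\}$ into singletons and merges each pair of blocks at rate $1$. Let $\mathsf K_{ij}$ be the first time at which $i$ and $j$ lie in the same block.

\begin{theorem}[Lifetime of chaos]\label{T:main}
Suppose that Assumption \ref{A:chaos} holds. Then $0<\kappa<\infty$, and $\|\pi_\eps-h\|\to0$ as $\eps\searrow0$. Fix $k\ge2$, and start $k$ copies at points of $[0,r]$ which may depend on $\eps$ and are at mutual distances at least $\eps^2\log^3(1/\eps)$. Then, as $\eps\searrow0$:
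\begin{enumerate}
\item[(a)] $(\kappa\eps^2T_{ij})_{i<j}$ converges in distribution to $(\mathsf K_{ij})_{i<j}$, and $\eps^2(T_{ij}-S_{ij})\to0$ in probability. In particular, $\BP(T_{12}>t/\eps^2)\to e^{-\kappa t}$ for $t>0$.
\item[(b)] For fixed $t>0$ and $n=\lfloor t/\eps^2\rfloor$, the law of $(X^1_n,\dots,X^k_n)$ conditioned on $S>n$ converges in total variation to $h^{\otimes k}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Both theorems concern finitely many copies with identical parameters. The proofs use the roughness of $W$ on time scales $\eps^2$ and below, and we make no claim about noise with a positive correlation time.
\end{remark}

The mechanism is as follows. When the upper of two nearby copies turns {\sc off}, the lower one still has to cover a distance of order $D=\eps^2u$. The time this takes determines the new gap. If $u\gg1$, the drift does the work and the gap is multiplied by $|f'|$. If $u\ll1$, the noise does it in a time of order $D^2/\eps^2$, so $u$ is squared. For $u$ of order one, the passage time is inverse Gaussian, and $u_n$ is approximately a branching process with Laplace exponents $\Psi_x$. Chaos makes this process supercritical, but it still tends to zero with probability $e^{-q(x)u}$. Finally, $f$ folds the interval. In each period it brings two independent copies from opposite branches to a position in $dz$ and a signed gap in $\eps^2du$ with probability $2\eps^2h_0(z)h_1(z)\,dz\,du$. Integrating $e^{-q(z)|u|}$ against this measure gives $\kappa\eps^2$.

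\subsection{Synchronization at fixed noise}
In the next two lemmas, the constants are uniform in the initial states and in $\eps\in(0,\eps_0]$, for any fixed $\eps_0$. Throughout, $C$ denotes a constant which may change from line to line.

\begin{lemma}\label{L:onestep}
Let $x<y\le r$, $u=(y-x)/\eps^2$ and $D'=|F(x)-F(y)|$.
\begin{enumerate}
\item[(a)] $\BP(1-s\le\tau(y)\le1)\le C(s/\eps+\sqrt s)$ for $0<s\le1$.
\item[(b)] $\BP(\text{split},\ D'\le\eta)\le C\eta/\eps$ for $\eta>0$.
\item[(c)] $\tau(x)-\tau(y)\le\eps^2u^2\sfH$, where $\sfH$ is independent of $\filt_{\tau(y)}$ and has the law of the passage time of standard Brownian motion to $1$. If both copies switch, then $D'\le br\eps^2u^2\sfH$. If both skip, then $D'=e^{-a}(y-x)$.
\item[(d)] $\BP(\text{split})\le C\sqrt u$.
\end{enumerate}
\end{lemma}

Let $\sigma$ denote the first period that splits a given pair.

\begin{lemma}\label{L:trap}
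There are $u_*>0$ and $\vartheta<1$ such that, if $u_0<u_*$ and $\varsigma\triangleq\sigma\wedge\min\{n:u_n\ge u_*\}$, then
\[
\BP(\varsigma<\infty)\le(u_0/u_*)^{1/4},\qquad \BE\big[u_n^{1/4};\varsigma>n\big]\le\vartheta^nu_0^{1/4}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:sync}]
Since $r-F(x)\le e^{-a}(r-x)+r+|M_1|$, we have
\begin{equation}\label{E:tight}
\BE[r-X_n]\le e^{-an}(r-X_0)+C.
\end{equation}
Let $A$ be the event that there are finitely many splits and $D_n\to0$ at least exponentially fast. By Lemma \ref{L:trap}, $\BP(A)\ge1/2$ when $u_0\le u_*/16$. For any $R,\eta>0$, the event $\tau(-R)\le\eta$ has positive probability. On this event, if $\eta\le1$, all copies starting in $[-R,r]$ switch and land within $br\eta$ of each other. Thus $\BP(A)$ is bounded below for initial states in $[-R,r]^2$. By \eqref{E:tight} and Fatou's lemma, the pair almost surely visits some such square infinitely often. The event $A$ is shift-invariant, so L\'evy's zero-one law gives $\BP(A)=1$.

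The chain is Feller by Lemma \ref{L:onestep}(c),(d), so \eqref{E:tight} provides a stationary law. Synchronization makes it unique, hence ergodic. Also $\omega_\eps>0$, since $\BP(\tau(x)\le1)>0$ for every $x$. The ergodic theorem gives $\sfN_n/n\to\omega_\eps$ for $\pi_\eps$-almost every initial state. As any two copies are split only finitely often, this holds for every initial state.

By Lemma \ref{L:onestep}(b) and the continuity of $M$, almost surely $D_n>0$ for all $n$. Suppose that both copies switch in period $n+1$, at times $\tau_1<\tau_2$. Then $D_{n+1}/(\tau_2-\tau_1)$ lies between $bre^{-b}$ and $br$. Since $\BP(\sfH>t)\le t^{-1/2}$, the event $\tau_2-\tau_1>n^4D_n^2/\eps^2$ has probability at most $n^{-2}$. On the other hand, $M_{\tau_2}-M_{\tau_1}=D_n$. By Doob's inequality, the event that $D_n\le1$ and $\tau_2-\tau_1\le D_n^2/n^2$ has probability at most $Cn^{-2}$. Put $\Gamma_n=\log(1/D_n)$. The Borel--Cantelli lemma shows that, for all large $n$,
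\[
\Gamma_{n+1}=\begin{cases}\Gamma_n+a&\text{if both copies skip,}\\ 2\Gamma_n+O(\log n)&\text{if both copies switch.}\end{cases}
\]
On $A$, $\Gamma_n$ grows at least linearly. So $\Gamma_{n+1}\ge\frac32\Gamma_n$ at all late switches, and $\Gamma_n$ in fact grows exponentially. Consecutive terms of $2^{-\sfN_n}\Gamma_n$ have ratio $1+O(\Gamma_n^{-1}\log n)$. The errors are summable, so the sequence has a finite positive limit.
\end{proof}

\subsection{Two nearby copies in the chaotic regime}
From now on, Assumption \ref{A:chaos} holds and $\eps$ is small. Put $r_+\triangleq(r+\beta/a)/2$ and $J\triangleq[0,r_+]$.

\begin{lemma}\label{L:weight}
There are a positive continuous function $\psi$ on $[-1,r_+]$ and $\theta<1$ such that
\begin{equation}\label{E:psi}
w_*(x)\,\psi(f(x))\le\theta\,\psi(x).
\end{equation}
Equation \eqref{E:q} has a unique solution $q$ bounded away from $0$ and $\infty$, and
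\begin{equation}\label{E:qlimit}
q(x)=\lim_{n\to\infty}\Psi_x\circ\Psi_{f(x)}\circ\dots\circ\Psi_{f^{n-1}(x)}(\lambda)\qquad\text{for every }\lambda>0.
\end{equation}
Moreover, $0<\kappa<\infty$.
\end{lemma}

The metric $\varrho(x,y)\triangleq|\int_x^ydz/\psi(z)|$ is comparable to $|x-y|$, and each branch of $f$ expands it by a factor of at least $1/\theta$.

Let $L\triangleq\log(1/\eps)$. Powers of $L$ that count periods are rounded up. We write $A\lesssim B$ if $A\le L^CB$, and call a quantity \emph{negligible} if it is $O(\eps^m)$ for every $m$. A Brownian path is \emph{good} if
\begin{equation}\label{E:good}
|I_t-I_s|\le L\sqrt{|t-s|\vee\eps^2}\qquad\text{for all }s,t\in[0,2].
\end{equation}
By Gaussian tail bounds on a grid of mesh $\eps^2$, a path fails to be good with negligible probability. \emph{We henceforth condition every $W^{(n)}$ to be good.} This changes the law of any $\eps^{-3}$ periods by a negligible amount, so we may undo it when convenient. It at most doubles the probability of an event involving one period.

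On a good path, we have
\begin{equation}\label{E:M}
C^{-1}(t-s)\le M_t-M_s\le C(t-s)\qquad\text{for }0\le s<t\le2,\quad t-s\ge\eps^2L^3.
\end{equation}
By \eqref{E:identity}, we also have $|F-f|\le C\eps L$, and the states that skip form a half-line $\{x<c_W\}$ with $|c_W-c|\le\eps L$. It follows that $F$ maps $[0,r]$ into itself. A skip raises the state by at least a fixed amount, so a copy in $[0,r]$ switches at least once in any $n_*$ consecutive periods, for some constant $n_*$.

For a pair starting at $x,y\in[0,r]$, define the \emph{merging probability}
\[
\sfm(x,y)\triangleq\BP(S<\sigma).
\]
Call the pair \emph{separated} if $\varrho(x,y)\ge\eps^2L^2$.

\begin{lemma}\label{L:gap}
There is $\Lambda>1$ such that the following hold for any pair starting in $[0,r]$.
\begin{enumerate}
\item[(a)] Let $u_0\ge1$. Outside an event of probability $Ce^{-u_0/C}$, we have $\sigma\le CL$ and $\varrho(X_n,Y_n)\ge\Lambda^n\varrho(X_0,Y_0)$ for all $n<\sigma$. In particular, outside a negligible event, a separated pair stays separated until it is split.
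\item[(b)] $\BP(S\wedge\sigma>L^3)$ is negligible.
\item[(c)] $1-Cu_0^{1/4}-o(1)\le\sfm(X_0,Y_0)\le Ce^{-u_0/C}$, with $o(1)$ uniform in the initial states.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L:branching}
Suppose that $x_\eps,y_\eps\in[0,r]$ tend to a point $z\in K$ whose orbit avoids $c$, and that $|x_\eps-y_\eps|/\eps^2\to u\in(0,\infty)$. Then $\sfm(x_\eps,y_\eps)\to e^{-q(z)u}$.
\end{lemma}

\subsection{Equilibrium before the first merger}
We need the law of the surviving copies with an error $o(\eps)$. Fix $k\ge1$, with $S=\infty$ if $k=1$, and set
\[
\ell\triangleq\eps^{9/5},\qquad s_0\triangleq\eps^{6/5}.
\]
For $x\in(r,r_+]$, put $\xi(x)=0$ and $F(x)=f(x)$, and count this as a switch. We consider three kernels on $J^k$.
\begin{itemize}
\item $P$ is the transition kernel of $k$ copies.
\item $\hat P$ is $P$ killed at time $S$. Thus $\delta_z\hat P^n=\BP_z((X^1_n,\dots,X^k_n)\in\cdot\,,\ S>n)$ for $n\ge1$.
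\item $Q$ is the \emph{jittered} kernel. It applies $F$, and then multiplies the state of each copy $i$ that has switched by $e^{b\zeta_i}$, where the $\zeta_i$ are independent and uniform on $[-\ell,\ell]$.
\end{itemize}
The jitter amounts to shifting the switching times by the $\zeta_i$. Given the Brownian paths, jittered copies are independent. Below, $\Var$ denotes the total variation of a function on the real line.

\begin{lemma}\label{L:quenched}
Fix $x\in J$ and $L^2$ good paths. After $L^2$ periods, one jittered copy started at $x$ has a density $p$. There is a function $\bar p\ge p$, vanishing outside $J$, with
\[
\|\bar p\|\le1+\eps^{1/12},\qquad\Var\bar p\le C,\qquad\|\bar p-h\|=o(1).
\]
These bounds are uniform in $x$ and in the paths.
\end{lemma}

Hence $\delta_zQ^{L^2}$ is a mixture of products of such densities $p$, and it is within $o(1)$ of $h^{\otimes k}$, uniformly in $z$. So $Q^{L^2}$ contracts the distance between probability measures by a factor of at most $1/2$. Consequently $Q$ has a unique stationary law $\nu$, and $\sup_z\|\delta_zQ^{L^4}-\nu\|$ is negligible. The law $\nu$ is itself such a mixture. It has density at most $C$, is carried by $[0,re^{b\ell}]^k$, and satisfies $\|\nu-h^{\otimes k}\|\to0$.

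For $z=(x_1,\dots,x_k)\in J^k$, let $d(z)$ be the least of the numbers $r-x_i$ and $|x_i-x_j|$, $i\ne j$. Let $\cB\triangleq\{d<s_0\}$ and $\err(z)\triangleq\|\delta_z\hat P-\delta_zQ\|$.

\begin{lemma}\label{L:jitter}
We have $\err\le C\eps^{1/5}$ outside $\cB$, and $\int\err\,d\nu\lesssim\eps^{6/5}$.
\end{lemma}

\begin{proposition}\label{P:equilibrium}
Uniformly in $z\in J^k$ and $n\ge L^7$,
\[
\big\|\delta_z\hat P^n-\BP_z(S>n)\,\nu\big\|\lesssim\eps^{6/5}.
\]
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{E:avoid}
\delta_z\hat P^n(\cB)\lesssim\eps^{1/5}\qquad\text{for }n\ge2L^3.
\end{equation}
For any $x$, we have $\BP(F(x)>r-s_0)\le C\eps^{1/5}$. This follows from the bound $C/\eps$ on the density of $U^x_1$ in case of a skip, and from Lemma \ref{L:onestep}(a) in case of a switch. Next, suppose that $S>n$ and that some pair has $D_n<s_0$. By Lemma \ref{L:gap}(a),(b), outside a negligible event this pair was split in one of the last $L^3$ periods, and its gap after the last split was at most $Cs_0$. By Lemma \ref{L:onestep}(b), this has probability $\lesssim s_0/\eps$. This proves \eqref{E:avoid}.

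Let $\mu=\delta_z\hat P^{2L^3}$. By telescoping, \eqref{E:avoid} and Lemma \ref{L:jitter},
\[
\|\mu\hat P^{L^4}-\mu Q^{L^4}\|\le\sum_{j<L^4}\int\err\,d(\mu\hat P^j)\lesssim\eps^{1/5}.
\]
So, with $N=2L^3+L^4$, we can write $\hat P^N(z,\cdot)=\alpha(z)\nu+R(z,\cdot)$, where $0\le\alpha\le1$ and $\|R(z,\cdot)\|\le1/2$. For any subprobability measure $\mu'$ and any $m$,
\[
\mu'\hat P^{mN}=\mu'R^m+\sum_{i<m}\Big(\int\alpha\,d(\mu'R^i)\Big)\,\nu\hat P^{(m-1-i)N}.
\]
Since $\nu Q=\nu$, Lemma \ref{L:jitter} gives $\|\nu\hat P^j-\nu\|\lesssim j\eps^{6/5}$. Take $m=L^2$ and $\mu'=\delta_z\hat P^{n-mN}$. Then $\mu'R^m$ is negligible, and $\delta_z\hat P^n$ differs from a multiple of $\nu$ by $\lesssim\eps^{6/5}$. Comparing total masses identifies the multiple.
\end{proof}

\subsection{The merging rate}
A pair has an \emph{encounter} in a given period if it is split in that period and is not separated at the end of it. By Lemma \ref{L:onestep}(b) and the bound on $F-f$, for a pair at $(x,y)\in[0,r]^2$,
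\begin{equation}\label{E:encounter}
\BP(\text{encounter})\lesssim\eps\,1_{\{|f(x)-f(y)|\le C\eps L\}}.
\end{equation}
For each $x$, the set of $y$ allowed by this indicator has length $\lesssim\eps$. Define
\[
\Phi(x,y)\triangleq\BE\big[\sfm(F(x),F(y));\ \text{split}\big]\quad\text{on }[0,r]^2,
\]
and $\Phi\triangleq0$ elsewhere. By Lemma \ref{L:gap}(c), splits that are not encounters contribute negligibly. Therefore
\begin{equation}\label{E:Phi}
\sup\Phi\lesssim\eps,\qquad\sup_x\int\Phi(x,y)\,dy\lesssim\eps^2.
\end{equation}

\begin{proposition}\label{P:rate}
For $i\ne j$, we have $\int\Phi(x_i,x_j)\,\nu(dz)=(\kappa+o(1))\,\eps^2$.
\end{proposition}

\begin{proof}
It suffices to integrate $\Phi$ against an arbitrary product $p_1\otimes p_2$ of densities from Lemma \ref{L:quenched}. By \eqref{E:Phi} and the symmetry of $\Phi$, replacing $p_1,p_2$ by $\bar p_1,\bar p_2$ costs $\lesssim\eps^{2+1/12}$.

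Fix a good path, and consider the splits in which $x$ skips and $y$ switches. There $F$ is affine in $x$ with slope $e^{-a}$. We change variables from $x$ to $u$ by $F(x)=F(y)+\eps^2u$. With $\phi=\bar p_11_{[0,c_W)}$, the contribution of these splits, divided by $\eps^2$, is
\begin{equation}\label{E:integral}
e^a\int_{-\infty}^\infty\int_{c_W}^r\bar p_2(y)\,\phi\big(x(y,u)\big)\,\sfm\big(F(y)+\eps^2u,F(y)\big)\,dy\,du.
\end{equation}
For fixed $u$, we have $x(y,u)=f_0^{-1}(f_1(y))+o(1)$, uniformly in $y$ and in the path. The function $\phi$ tends to $h1_{\{x<c\}}$ in $L^1$, and its bounded variation gives
\[
\int\sup_{|t'-t|\le\eta}|\phi(t')-\phi(t)|\,dt\le C\eta.
\]
Since $f_0^{-1}\circ f_1$ is a diffeomorphism, it follows that $e^a\phi(x(y,u))\to h_0(f_1(y))$ in $L^1(dy)$.

For $u\ne0$ and all but countably many $y\in(c,r)$, Lemma \ref{L:branching} shows that the last factor in \eqref{E:integral} tends to $e^{-q(f(y))|u|}$ wherever $\phi\neq0$. The integrand is bounded by $Ce^{-|u|/C}$. Hence \eqref{E:integral} tends to
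\[
\int_c^rh(y)\,h_0(f(y))\,\frac2{q(f(y))}\,dy=2\int_K\frac{h_0h_1}q\,dz.
\]
This holds along every sequence of good paths and admissible $\bar p_1,\bar p_2$, so the convergence is uniform. The splits in which $x$ switches and $y$ skips contribute the same amount.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
The bounds on $\kappa$ are in Lemma \ref{L:weight}. By \eqref{E:tight}, the laws $\pi_\eps$, $\eps\le1$, are tight. From any compact set, the chain is in $[0,r]$ after a fixed number of periods with probability tending to one. Hence $\pi_\eps([0,r])\to1$. Proposition \ref{P:equilibrium}, with $k=1$ and $n=L^7$, now gives $\|\pi_\eps-h\|\to0$.

We prove (a) by induction on $k$, for arbitrary pairwise separated initial states in $[0,r]$. These include the states allowed in the theorem. Fix $t>0$.

\emph{Step 1: encounters are isolated.} Say that a \emph{double encounter} occurs at $n$ if $S>n$, some pair has an encounter in period $n+1$, and a different pair has one in a period between $n+1$ and $n+1+L^3$.

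Let $n\ge L^7$. By Proposition \ref{P:equilibrium}, the probability that $S>n$ and a given pair satisfies the condition in \eqref{E:encounter} at time $n$ is $\lesssim\eps$. The probability that $S>n$ and two given pairs both satisfy it is $\lesssim\eps^2+\eps^{6/5}$. By \eqref{E:encounter}, a double encounter at $n$ thus has probability $\lesssim\eps^3$ if the two periods differ, and $\lesssim\eps^{11/5}$ if they coincide. The probability of any encounter in the first $L^7$ periods is $\lesssim\eps$.

So, with probability $1-o(1)$, no double encounter occurs up to time $2t/\eps^2$. By Lemma \ref{L:gap} we may also assume two further properties up to that time. Every separated pair stays separated until it is split. From any time, every pair is split or has gap at most $\eps^3$ within $L^3$ periods.

\emph{Step 2: the first merger.} Work on the event of Step 1, and suppose that $S\le2t/\eps^2-L^3$. If a pair is not separated at time $S$, then its last split up to time $S$ is an encounter, and this encounter lies in $[S-L^3,S]$. As there is no double encounter, exactly one pair $e^*$ is not separated at time $S$.

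For a pair $e$, let $E_{n,e}$ be the event that $S>n$, period $n+1$ splits $e$, and $e$ then reaches a gap of at most $\eps^3$ before it is split again. For fixed $e$ these events are disjoint. We have just seen that $E_{n,e^*}$ occurs for some $n$ with $n<S\le n+1+L^3$. Conversely, suppose that $E_{n,e}$ occurs for some $n<t/\eps^2$. Then $e$ has an encounter in period $n+1$, and $n<S\le n+1+L^3$. The absence of double encounters forces $e=e^*$.

By the Markov property, $\BP(E_{n,e})$ is the integral of $\Phi$, in the coordinates of $e$, against $\delta_z\hat P^n$. It is $\lesssim\eps$ for all $n$. For $n\ge L^7$, Propositions \ref{P:equilibrium} and \ref{P:rate} and \eqref{E:Phi} give
\[
\BP(E_{n,e})=\kappa\eps^2\,\BP(S>n)+o(\eps^2),
\]
uniformly in $n$. Summing over $n$, we obtain, locally uniformly in $t$,
\[
\BP(\eps^2S\le t,\ e^*=e)=\kappa\int_0^t\BP(\eps^2S>s)\,ds+o(1).
\]
Sum over $e$ and apply Gronwall's inequality. It follows that $(\eps^2S,e^*)$ converges in distribution to an exponential variable of rate $\binom k2\kappa$ and an independent, uniformly chosen pair.

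\emph{Step 3: iteration.} Return to the unconditioned noise. At time $S$ the pair $e^*$ has $u_S\le\eps$. By Lemma \ref{L:trap}, it is never split again, with probability $1-O(\eps^{1/4})$. So $S-L^3\le T_{e^*}\le S$ with probability tending to one. This proves (a) for $k=2$. Applied to each pair, it also shows that $\eps^2(T_{ij}-S_{ij})\to0$ for every $k$.

For $k>2$, delete one member of $e^*$ at time $S$. The remaining $k-1$ copies are pairwise separated. The induction hypothesis holds along every sequence of separated initial states, hence uniformly over them. By the strong Markov property, the later merging times converge to those of a $(k-1)$-coalescent, independent of the limit of $(\eps^2S,e^*)$. After time $S$, the deleted copy skips exactly when its partner does, so it has the same merging times with all the other copies. This is the recursive description of Kingman's coalescent, and (a) follows.

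Finally, $\BP(S>t/\eps^2)$ has a positive limit. So (b) follows from Proposition \ref{P:equilibrium} and $\|\nu-h^{\otimes k}\|\to0$.
\end{proof}

\section{Proofs of Lemmas}\label{S:Proofs}
In the first two proofs the noise is not conditioned.

\begin{proof}[Proof of Lemma \ref{L:onestep}]
(a) On the event $\{1-s\le\tau(y)\le1\}$ we have
\[
\BE\big[\,|M_1-(r-y)|\ \big|\ \filt_{\tau(y)}\big]\le C(s+\eps\sqrt s).
\]
By Markov's inequality, the probability of this event is at most $2\BP(|M_1-(r-y)|\le2C(s+\eps\sqrt s))$. The density of $M_1$ is at most $C/\eps$, which gives (a).

(b) On $[0,1]$, write $W_t=tW_1+B_t$, where $B$ is a Brownian bridge independent of $W_1$, and fix $B$. As $W_1$ increases, every $M_t$ increases. So $re^{-b(1-\tau(y)\wedge1)}$ does not increase, while $U^x_1$ increases at rate $\eps(1-e^{-a})/a$. In a split, these two quantities are $F(y)$ and $F(x)$. They are within $\eta$ of each other only for $W_1$ in an interval of length at most $C\eta/\eps$.

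(c) At time $\tau(y)$, the lower copy is at distance $(y-x)e^{-a\tau(y)}\le\eps^2u$ from $r$. Its drift is positive below $r$. It therefore reaches $r$ no later than $\eps(W_{\tau(y)+t}-W_{\tau(y)})$ reaches $\eps^2u$. Brownian scaling gives the bound on $\tau(x)-\tau(y)$. The statements on $D'$ follow from the formula for $F$.

(d) We may assume $u\le1\wedge\eps_0^{-2}$. With $s=\eps^2u$, a split requires $1-s\le\tau(y)\le1$ or $\tau(x)-\tau(y)>s$. By (a) and (c), these events have probabilities at most $C\sqrt u$ and $\BP(\sfH>1/u)\le\sqrt u$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:trap}]
Since $\BE\,\sfH^{1/4}<\infty$, Lemma \ref{L:onestep}(c),(d) give, for any $u_*\le1$,
\[
\BE\big[u_1^{1/4};\text{no split}\big]+u_*^{1/4}\,\BP(\text{split})\le e^{-a/4}u_0^{1/4}+Cu_0^{1/2}.
\]
Choose $\vartheta\in(e^{-a/4},1)$. For small enough $u_*$, the right-hand side is at most $\vartheta u_0^{1/4}$ whenever $u_0<u_*$. This gives the second claim. It also shows that the process equal to $u_n^{1/4}$ for $n<\varsigma$, and to $u_*^{1/4}$ afterwards, is a supermartingale. This gives the first claim.
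\end{proof}

\begin{proof}[Proof of Lemma \ref{L:weight}]
The interval $[-1,r_+]$ is mapped into itself by $f$, and into $K$ by an iterate of $f$. So Assumption \ref{A:chaos}(i) holds on this interval, with a larger $N$. The function $w_*$ is upper semicontinuous, hence a decreasing limit of continuous functions. By compactness, there are a continuous $w\ge w_*$ and $\theta<1$ with $w_N\le\theta^N$, where $w_n\triangleq\prod_{i<n}w\circ f^i$. Put $\psi=\sum_{n=0}^{N-1}\theta^{-n}w_n$. Then
\[
\theta^{-1}w\cdot(\psi\circ f)=\psi-1+\theta^{-N}w_N\le\psi,
\]
which proves \eqref{E:psi}.

As $\lambda\to0$, we have $\Psi_x(\lambda)=|f'(x)|\lambda(1+O(\lambda))$ uniformly in $x$, where $f'(c)$ means $f_1'(c)$. By \eqref{E:psi}, $\Psi_x(\eta/\psi(f(x)))\ge\eta/\psi(x)$ for all small $\eta$. Also $\Psi_x(\lambda_1)\le\lambda_1$ for all large $\lambda_1$. The maps $\Psi_x$ are increasing, so $\Psi_x$ sends $[\eta/\psi(f(x)),\lambda_1]$ into $[\eta/\psi(x),\lambda_1]$.

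In the variable $\log\lambda$, the map $\Psi_x$ is a translation if $x<c$. If $x\ge c$, its derivative in this variable is
\[
\frac12\Big(1+\frac v{\sqrt{v^2+2bf(x)\lambda}}\Big),
\]
which is uniformly less than $1$ on the intervals above. Every orbit visits $[c,r]$ at bounded intervals. Thus a fixed iterate of the map $q\mapsto\Psi_{\cdot}(q\circ f)$ is a contraction of $\{\eta/\psi\le q\le\lambda_1\}$ in the uniform distance between logarithms. Since $\eta$ and $1/\lambda_1$ can be arbitrarily small, we obtain existence, uniqueness and \eqref{E:qlimit}.

Since $h$ is bounded, $\kappa<\infty$. Suppose that $h_0h_1=0$ almost everywhere. If $|\phi|\le h$, the images of $\phi$ under the two branches then have disjoint supports, so $\|\cL\phi\|=\|\phi\|$. Also $|\cL\phi|\le h$. Hence $\|\cL^n\phi\|=\|\phi\|$ for all $n$. For nonzero $\phi$ with zero integral, this contradicts Assumption \ref{A:chaos}(ii). So $\kappa>0$.
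\end{proof}

\begin{proof}[Proof of Lemma \ref{L:gap}]
(a) Consider one period, starting from $x<y$ with $D=y-x=\eps^2u$. Fix a small $\eta>0$. On $\{\tau(y)\le1\}$, the martingale $\eps(I_{\tau(y)+t}-I_{\tau(y)})$ has quadratic variation at most $C\eps^2t$ for $t\le1$. By the exponential martingale inequality, outside an event of probability $Ce^{-\eta^2u/C}$,
\[
\eps|I_{\tau(y)+t}-I_{\tau(y)}|\le\eta(t+D)\qquad\text{for all }t\le1.
\]
Suppose that this bound holds and that both copies switch. Since $M_{\tau(x)}-M_{\tau(y)}=D$, we get $\tau(x)-\tau(y)\le CD$, and then $|\xi(x)-\xi(y)|\le C\eta D$. If both copies skip, then $\xi(x)=\xi(y)$.

In either case, $x+\xi(x)$ and $y+\xi(y)$ lie on the same branch of $f$, and $|\xi|\le\eps L$. By \eqref{E:identity} and the uniform continuity of $\psi$,
\[
\varrho(F(x),F(y))\ge\theta^{-1}(1-C\eta-o(1))\,\varrho(x,y)\ge\Lambda\varrho(x,y),
\]
for a suitable $\Lambda>1$ and small $\eta$. Iterating, the probability of a failure before the first split is at most $\sum_nCe^{-\Lambda^nu_0/C}\le Ce^{-u_0/C}$. As $\varrho$ is bounded, this growth can last for at most $CL$ periods.

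(b) We show that $\BP(S\wedge\sigma\le CL)$ is bounded below, uniformly in the initial states. The claim then follows from the Markov property. If $u_0$ exceeds a large constant $u^\dagger$, use (a). Otherwise, wait for the first period in which the upper copy switches. This takes at most $n_*$ periods, and the gap decreases in the meantime. By Lemma \ref{L:onestep}(c), with probability bounded below, this period either splits the pair or leaves a rescaled gap of at most $u_*/16$. In the second case, Lemma \ref{L:trap} shows that the rescaled gap is at most $\eps$ after $CL$ further periods, with probability at least $1/2-o(1)$.

(c) The upper bound follows from (a). By Lemma \ref{L:trap}, $\BP(\sigma>L^3)\ge1-Cu_0^{1/4}-o(1)$. Together with (b), this gives the lower bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:branching}]
Assume $x_\eps<y_\eps$. If $z<c$, both copies skip, and $u_1\to e^{-a}u$. If $z>c$, both switch, and $\tau(y_\eps)\to\sft(z)$. In that case, with the conditioning on good paths undone, the process
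\[
R_t=\eps^{-2}\big(U^{x_\eps}_{\tau(y_\eps)+\eps^2t}-r\big)
\]
solves $dR=(v-a\eps^2R)\,dt+dB$ for a Brownian motion $B$. Its initial value tends to $-ue^{-a\sft(z)}=-uv/(\beta-az)$. So $\eps^{-2}(\tau(x_\eps)-\tau(y_\eps))$ converges in distribution to the passage time $\mathsf T$ of Brownian motion with drift $v$ to the level $uv/(\beta-az)$. This time satisfies
\[
\BE\,e^{-\lambda\mathsf T}=\exp\Big(-\frac{uv}{\beta-az}\big(\sqrt{v^2+2\lambda}-v\big)\Big).
\]
Since $D_1=F(y_\eps)\big(e^{b(\tau(x_\eps)-\tau(y_\eps))}-1\big)$, the rescaled gap $u_1$ converges in distribution to $bf(z)\mathsf T$.

In both cases the states tend to $f(z)$, and the limit $\bar u_1$ of $u_1$ is positive with $\BE\,e^{-\lambda\bar u_1}=e^{-u\Psi_z(\lambda)}$. This holds along all sequences as in the statement, so it can be iterated. For fixed $n$, we get $\BP(S\wedge\sigma>n)\to1$, and $u_n$ converges in distribution to a variable $\bar u_n$ with
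\[
\BE\,e^{-\lambda\bar u_n}=\exp\big(-u\,\Psi_z\circ\dots\circ\Psi_{f^{n-1}(z)}(\lambda)\big).
\]
By \eqref{E:qlimit}, this tends to $e^{-q(z)u}$ for every $\lambda>0$ as $n\to\infty$. So the law of $\bar u_n$ on $[0,\infty]$ tends to the law with mass $e^{-q(z)u}$ at $0$ and the remaining mass at $\infty$. Now $\sfm(x_\eps,y_\eps)=\BE\,\sfm(X_n,Y_n)+o(1)$. Apply the two bounds of Lemma \ref{L:gap}(c), and let first $\eps\searrow0$ and then $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:quenched}]
We dominate each jittered step by an operator to which a variation estimate applies. Fix a good path, and put $\delta=\eps^{1/11}$, $A_0=[0,c_W)$ and $A_1=[c_W,r_+]$.

\emph{Step 1: domination.} If $|x-y|\le\ell$, then \eqref{E:M} gives $|\tau(x)\wedge1-\tau(y)\wedge1|\le C\ell$. By \eqref{E:good},
\[
|\xi(x)-\xi(y)|\le C\eps L\sqrt\ell=C\eps^{1/10}L\,\ell .
\]
Let $\chi$ be the piecewise linear interpolation of $\xi$ on a grid of mesh comparable to $\ell$ in $J$. Its Lipschitz constant is $o(\delta)$, and $|\chi-\xi|=o(\delta\ell)$. Let $\zeta'$ be uniform on $[-(1+\delta)\ell,(1+\delta)\ell]$, and define
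\[
g_0(x)=f_0(x+\eps I_1)\ \text{ on }A_0,\qquad g_1(x)=e^{b\zeta'}f_1(x+\chi(x))\ \text{ on }A_1.
\]
These maps are monotone and bi-Lipschitz, with ranges in the interior of $J$. They satisfy $\sup|g_j-f_j|=o(1)$ and $(1+\delta)^{-1}\le g_j'/f_j'\le1+\delta$ almost everywhere.

On $A_0$ we have $F=g_0$. On $A_1$ we have $|\log F(x)-\log f_1(x+\chi(x))|\le b\delta\ell$, so the law of $e^{b\zeta}F(x)$ is at most $1+\delta$ times the law of $g_1(x)$. Hence one jittered step sends a density $p$ to a density bounded by $(1+\delta)^2\cM p$, where
\[
\cM p\triangleq\BE_{\zeta'}\sum_{j=0,1}\Big(\frac{p1_{A_j}}{|f_j'|}\Big)\circ g_j^{-1}.
\]
Here each summand is zero outside $g_j(A_j)$. Note that $\|\cM p\|\le(1+\delta)\|p\|$.

\emph{Step 2: variation.} Let $p\ge0$ have bounded variation and support in the interior of $J$. Put $V(p)=\int\psi\,|dp|$, which is comparable to $\Var p$. Since the $g_j$ are monotone,
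\[
V(\cM p)\le\BE_{\zeta'}\sum_j\Big\{\int_{A_j^\circ}\frac{\psi\circ g_j}{|f_j'|}\,|dp|+\frac{\psi(g_j(c_W))}{|f_j'(c_W)|}\,p^{(j)}\Big\}+C\|p\|,
\]
where $A_j^\circ$ is the interior of $A_j$, and $p^{(j)}$ is the limit of $p$ at $c_W$ from within $A_j$.

Fix $\theta'\in(\theta,1)$. By \eqref{E:psi} and continuity, $\psi\circ g_j/|f_j'|\le\theta'\psi$ on $A_j$ for small $\eps$. Because of the factor $2$ in $w_*(c)$, there is a fixed $\eta>0$ such that
\[
\frac{\psi(g_j(x))}{|f_j'(x)|}\le\frac{\theta'}2\,\psi(x')\qquad\text{whenever }x,x'\text{ are within }\eta\text{ of }c_W.
\]
Also $p^{(j)}$ is at most $\|p\|/\eta$ plus the variation of $p$ on the part of $A_j^\circ$ within $\eta$ of $c_W$. On this part, the integral and the boundary term each contribute at most $\frac12\theta'\psi\,|dp|$, apart from a multiple of $\|p\|$. Therefore
\begin{equation}\label{E:LY}
V(\cM p)\le\theta'V(p)+C\|p\|.
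\end{equation}

For a compactly supported function $\phi$ of bounded variation and homeomorphisms $g,\tilde g$, we have $\|\phi\circ g^{-1}-\phi\circ\tilde g^{-1}\|\le\sup|g-\tilde g|\cdot\Var\phi$. To see this, write $\phi$ as a superposition of step functions. Together with $c_W\to c$, this gives
\begin{equation}\label{E:close}
\|\cM p-\cL p\|\le o(1)\,\Var p.
\end{equation}

\emph{Step 3: iteration.} Given the paths, the copy moves deterministically until its first switch, which occurs within $n_*$ periods. It then has a density with variation at most $C/\ell$. Call this density $\bar p_n$, where $n$ is the period of the switch. For each later period, obtain $\bar p_{n+1}$ from $\bar p_n$ by applying the operator $(1+\delta)^2\cM$ of that period. Then $\bar p_n$ dominates the true density, and for $n\le L^2$,
\[
1\le\|\bar p_n\|\le(1+\delta)^{3L^2}\le1+\eps^{1/12}.
\]
By \eqref{E:LY}, $\Var\bar p_n\le C$ for $L^2/2\le n\le L^2$. Let $\bar p=\bar p_{L^2}$. By \eqref{E:close}, $\|\bar p-\cL^m\bar p_{L^2-m}\|=o(1)$ for each fixed $m$.

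The functions on $J$ with variation at most $C$ form a compact subset of $L^1$, and $\cL$ is a contraction. An iterate of $f$ maps $J$ into $K$. So Assumption \ref{A:chaos}(ii) gives $\cL^m\phi\to h\int\phi$ uniformly on this compact set. Letting $\eps\searrow0$ and then $m\to\infty$, we get $\|\bar p-h\|=o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:jitter}]
Let $z\notin\cB$, and order the copies so that $r>x_1>\dots>x_k$. Put $\tau_i=\tau(x_i)$ and $\tau_0=0$. Let $\gamma>0$ be a small constant. We claim that, for $\gamma s_0\le s\le\gamma d(z)$, up to a negligible term,
\begin{equation}\label{E:hide}
\|\delta_zP-\delta_zQ\|\le\frac{C\ell^2}{\eps^2s}+C\sum_i\BP(1-2s\le\tau_i\le1).
\end{equation}
We prove this with unconditioned noise. By \eqref{E:M} and the choice of $\gamma$, outside a negligible event,
\begin{equation}\label{E:spacing}
\tau_i>\tau_{i-1}+2s\qquad\text{whenever }\tau_{i-1}\le1.
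\end{equation}

Record the outcome of copy $i$ as $O_i=(\text{switch},\tau_i)$ or $O_i=(\text{skip},U^{x_i}_1)$. The jitter of copy $i$ is a Markov operation on $(O_1,\dots,O_k)$. By telescoping, it suffices to bound the effect of jittering a single copy $i$. This has no effect on $\{\tau_i>1\}$. So we condition on $\filt_{\tau_{i-1}}$ and work on $\{\tau_{i-1}\le1\}$. The outcomes $O_1,\dots,O_{i-1}$ and the position $y=U^{x_i}_{\tau_{i-1}}\in[0,r]$ are then known. Let $\sfg_t(y,\cdot)$ be the Gaussian density of $U^y_t$.

Fix $\zeta\in[-\ell,\ell]$, and put
\[
\tilde\tau=\tau_i+\zeta,\qquad A=U^{x_i}_{\tau_{i-1}+s-\zeta},\qquad B=U^{x_i}_{\tilde\tau+s}.
\]
Recall that $U^{x_i}$ solves the {\sc on} equation for all times, including those after $\tau_i$. We make three observations.
\begin{itemize}
\item $A$ has density $\sfg_{s-\zeta}(y,\cdot)$. On \eqref{E:spacing}, $\tilde\tau$ equals $\tau_{i-1}+s$ plus the passage time from $A$ to $r$ under the subsequent noise.
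\item $B$ is independent of $\filt_{\tau_i}$ and has density $\sfg_{s+\zeta}(r,\cdot)$.
\item On \eqref{E:spacing} and $\{\tilde\tau\le1-s\}$, each copy $j>i$ is still {\sc on} at the stopping time $\tilde\tau+s$, and is at $B-(x_i-x_j)e^{-a(\tilde\tau+s)}$. So $O_{i+1},\dots,O_k$ are functions of $\tilde\tau$, $B$ and the noise after that time.
\end{itemize}
Consequently, the law of $(\tilde\tau,O_{i+1},\dots,O_k)$ restricted to $\{\tilde\tau\le1-s\}$ is the image of
\[
G_\zeta\triangleq\sfg_{s-\zeta}(y,\cdot)\otimes\sfg_{s+\zeta}(r,\cdot)
\]
under a sub-Markov kernel that does not depend on $\zeta$, up to an error whose expectation is negligible.

The mean of $\sfg_t$ has bounded derivatives in $t$, and its variance is $\eps^2(1-e^{-2at})/(2a)$. Differentiating the Gaussian density gives
\[
\|\partial_t^m\sfg_t\|\le C(\eps^2t)^{-m/2}\qquad\text{for }m=1,2\text{ and }\eps^2\le t\le1.
\]
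Hence $\|\partial_\zeta^2G_\zeta\|\le C/(\eps^2s)$. The jitter has mean zero, so Taylor's formula yields
\[
\|\BE_\zeta G_\zeta-G_0\|\le\frac{C\ell^2}{\eps^2s}.
\]
Finally, the events $\{\tilde\tau\le1-s\}$ and $\{\tau_i\le1\}$ differ only when $1-2s\le\tau_i\le1$. This proves \eqref{E:hide}.

For $z\notin\cB$, we also have $\|\delta_zP-\delta_z\hat P\|\le C\eps^2$. Indeed, by Lemma \ref{L:gap}(a), a pair that is not split reaches a gap of $\eps^3$ with negligible probability, and Lemma \ref{L:onestep}(b) covers the splits. Taking $s=\gamma s_0$ in \eqref{E:hide} and using Lemma \ref{L:onestep}(a), we obtain
\[
\err(z)\le C(\eps^{2/5}+\eps^{1/5}),
\]
which is the first assertion.

For the second, let $d_c(z)=\min_i|x_i-c|$. If $z\notin\cB$ and $d_c(z)\ge\eps L^2$, take $s=\gamma\,(d\wedge d_c)(z)$. On a good path, $1-2s\le\tau_i\le1$ would imply $|x_i-c|\le Cs+\eps L<d_c(z)$, which is impossible. So for such $z$,
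\[
\err(z)\le\frac{C\eps^{8/5}}{(d\wedge d_c)(z)}.
\]
The measure $\nu$ has bounded density and is carried by $[0,re^{b\ell}]^k$. We split the integral over $\cB$, over the rest of $\{d_c<\eps L^2\}$, and over the remaining set. This gives
\[
\int\err\,d\nu\le C\big(s_0+\eps L^2\cdot\eps^{1/5}+\eps^{8/5}L\big)\lesssim\eps^{6/5}.\qedhere
\]
\end{proof}

\end{document}
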